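# A Two-Sided PAC-Bayesian Bound on the Confusion Matrix Norm from Logarithmically Many Examples per Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator norm of the confusion matrix is a measure of error for classification with $Q$ classes. Estimating the matrix takes order $Q$ examples per class, and the norm of the empirical matrix can be misleading with fewer than order $\sqrt Q$. We show that the norm itself can be estimated within $\epsilon$ from $\Theta(\ln Q/\epsilon^2)$ examples per class, with no assumption on the distribution or the classifier. The estimator is the Perron root of a non-symmetric matrix that counts pairs of errors. It satisfies a two-sided PAC-Bayes bound that is optimal up to an iterated logarithm. The proof rests on a new concentration inequality for Perron roots, which requires no spectral gap, incoherence or degree bound. Two lower bounds mark the limits of the result. Polynomially many examples per class are needed for every induced $\ell_\alpha$ norm with $\alpha\notin\{1,2,\infty\}$, and also for the norm of the Gibbs confusion matrix if it must be estimated for all posteriors at once.

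**Keywords:** PAC-Bayes bounds, Confusion Matrix, Perron Root, Concentration Inequality, Minimax Estimation

## 1. Introduction

A PAC-Bayesian bound (McAllester, 1999) compares a true risk with an empirical quantity, simultaneously for all posteriors $\mathfrak Q$ on a family of classifiers. The price is the divergence from $\mathfrak Q$ to a prior $\mathfrak P$. For the misclassification rate the comparison holds in both directions. One direction certifies the learned classifier. The other guarantees that good classifiers receive good certificates, which is the reason to minimize the bound.

Morvant, Koço and Ralaivola (2012) brought the confusion matrix into this theory, with its operator norm as the risk. The same risk has been studied through stability (Machart and Ralaivola, 2012), online learning (Ralaivola, 2012) and boosting (Koço and Capponi, 2013). Empirical versions now serve as regularizers for long-tailed and robust classification (Zhu et al., 2026; Li et al., 2026). If $m_-$ is the size of the smallest class, the complexity term of Morvant et al. is essentially $\sqrt{Q\,KL/m_-}$. That of Li et al., expressed in operator norm, is of order $\sqrt{(KL+Q)/m_-}$. Both are small only when each class has more examples than there are classes.

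These works use the norm of the empirical confusion matrix, whose bias can be of order $\sqrt Q/m_-$. No sharper analysis can remove this bias. The question is then whether the confusion norm can be measured at all when classes are many and small.

We show that it can, and that order $\ln Q$ examples per class are necessary and sufficient. We group the examples of each class into ordered pairs and record the two predicted labels whenever both are wrong. The resulting matrix may be very far from its expectation in operator norm. Nevertheless, after a small smoothing, its Perron root concentrates.

Several ingredients have precedents. Counting coincidences to estimate a Euclidean norm is classical (Goldreich and Ron, 2000), and Kong and Valiant (2017) estimate spectra from cycle counts. The advantage of eigenvalues of non-symmetric matrices over singular values was shown by Chen, Cheng and Fan (2021) and by Bordenave, Coste and Nadakuditi (2023), for means with low-rank and delocalization properties. Benaych-Georges, Bordenave and Knowles (2020) locate the top eigenvalue of directed random graphs under degree conditions. Han (2025) and Hachem and Louvaris (2025) bound spectral radii of centered matrices with a variance profile. Here the mean may have full rank, no spectral gap and localized eigenvectors. The main difficulty is then to bound the Perron root *from below*, which we do by combining positivity with a complex-analytic argument. Our moment estimates refine the graph-sum bound of Mingo and Speicher (2012).

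Section 2 fixes the notation and Section 3 recalls the usual bound. Section 4 states our results, and Section 5 proves the main one. Section 6 discusses open questions. The lower bounds are proved in the Appendix.

## 2. Setting and Notations

### 2.1 General Problem Setting

Let $\mathfrak D$ be a distribution on $X\times Y$, where $Y=\{1,\dots,Q\}$ and $Q\ge2$. The i.i.d. sample $S$ contains $m_p$ examples $\mathbf x_{p,1},\dots,\mathbf x_{p,m_p}$ of class $p$. All probabilities are conditional on the labels, and we assume $m_-=\min_pm_p\ge2$.

Let $\mathcal F$ be a family of classifiers, with $(f,\mathbf x)\mapsto f(\mathbf x)$ measurable. The confusion matrix of $f$ has zero diagonal and off-diagonal entries
$$\mathbf C^f(p,q)=\mathbb P\big(f(\mathbf x)=q\mid y=p\big).$$
Replacing probabilities by frequencies gives $\mathbf C^f_S$. The Gibbs classifier of $\mathfrak Q$ has matrices $\mathbf C^{G_{\mathfrak Q}}=\mathbb E_{f\sim\mathfrak Q}\mathbf C^f$ and $\mathbf C_S^{G_{\mathfrak Q}}=\mathbb E_{f\sim\mathfrak Q}\mathbf C_S^f$.

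The letter $c$ denotes a positive absolute constant that may change between occurrences.

### 2.2 Conventions and Basics on Matrices

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\rho(\cdot)$ for the spectral radius. The all-ones vector is $\mathbf 1$, and $\boldsymbol\Pi=\mathbf 1\mathbf 1^\top/Q$. A matrix is called *nonnegative* if its entries are.

By Perron–Frobenius theory, the spectral radius of a nonnegative matrix is an eigenvalue, called the Perron root. It has a nonnegative eigenvector, which is positive if the matrix is positive. The Perron root is nondecreasing in each entry and is at most the sum of the entries.

## 3. The Usual Confusion PAC-Bayes Bound

We recall the following result for comparison only.

**Theorem 1** (Morvant et al., 2012). *If $m_->8Q$, then with probability at least $1-\delta$, every $\mathfrak Q$ satisfies*
$$\|\mathbf C_S^{G_{\mathfrak Q}}-\mathbf C^{G_{\mathfrak Q}}\|\le\sqrt{\frac{8Q}{m_--8Q}\Big[KL(\mathfrak Q\|\mathfrak P)+\ln\frac{m_-}{4\delta}\Big]}.$$

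The order $\sqrt{Q/m_-}$ is unavoidable for the matrix, since one column already consists of $Q-1$ unrelated Bernoulli means. If only an upper bound on $\|\mathbf C^f\|$ is wanted, the empirical norm provides one: apply Hoeffding's inequality along the top singular vectors of $\mathbf C^f$. That certificate, however, can be very loose.

**Proposition 1.** *Suppose every class has $m_-$ examples. There are $\mathfrak D$ and $f$ such that, with probability at least $1-e^{-(Q-1)/140}$,*
$$\|\mathbf C_S^f\|\ge\|\mathbf C^f\|+0.15\,\sqrt{Q-1}/m_-.$$

*Proof.* Let $f$ send each class $p\ge2$ to class $1$ with probability $1/(4m_-)$, and make no other error. Then $\|\mathbf C^f\|=\sqrt{Q-1}/(4m_-)$. Each of these classes shows an error with probability at least $1-e^{-1/4}>0.22$. By Hoeffding's inequality, at least $0.16(Q-1)$ of them do so with the stated probability. In that case $\|\mathbf C^f_S\|\ge0.4\sqrt{Q-1}/m_-$. ∎

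## 4. A Two-Sided Multiclass PAC-Bayes Bound

### 4.1 Definitions and Setting

Put $n_p=\lfloor m_p/2\rfloor$ and $n=\min_pn_p$, so that $n\ge m_-/3$. Let $\boldsymbol\xi_{p,i}\in\mathbb R^Q$ be the basis vector indexed by $f(\mathbf x_{p,i})$ if this prediction is wrong, and zero otherwise. The *pair matrix* of $f$ is
$$\mathbf A_S^f=\sum_{p=1}^Q\frac1{n_p}\sum_{i=1}^{n_p}\boldsymbol\xi_{p,2i-1}\,\boldsymbol\xi_{p,2i}^\top .$$
Its expectation is $(\mathbf C^f)^\top\mathbf C^f$. We do not symmetrize it.

The *Perron risk* $r_S(f)$ is the unique $r>0$ such that
$$\rho\Big(\mathbf A_S^f+\frac r{\sqrt n}\,\boldsymbol\Pi\Big)=r^2.\tag{1}$$
It is well defined, because the left side divided by $r^2$ decreases strictly and continuously from $\infty$ to $0$. The smoothing term plays the role of teleportation in PageRank (Brin and Page, 1998).

Computing $r_S(f)$ is a single eigenvalue problem:
$$r_S(f)=\rho\begin{pmatrix}\mathbf 0&\mathbf{Id}\\ \mathbf A_S^f&\boldsymbol\Pi/\sqrt n\end{pmatrix}.$$
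Indeed, a Perron vector $\mathbf y$ for (1) gives the positive eigenvector $(\mathbf y,r\mathbf y)$ of this block matrix.

### 4.2 Main Result: Confusion PAC-Bayes Bound for the Perron Risk

For $s\ge1$, let
$$\varepsilon(s)=\frac{\sqrt{\ln Q}+\sqrt s\,\ln\ln(8Q+s)}{\sqrt{\lfloor m_-/2\rfloor}}.$$

**Theorem 2.** *There is an absolute constant $c$ such that, for every $\mathfrak D$, $\mathcal F$, $\mathfrak P$ and $\delta\in(0,1]$,*
$$\mathbb P_S\Big\{\forall\,\mathfrak Q:\ \ \mathbb E_{f\sim\mathfrak Q}\big|\,r_S(f)-\|\mathbf C^f\|\,\big|\le c\,\varepsilon\Big(KL(\mathfrak Q\|\mathfrak P)+\ln\frac3\delta\Big)\Big\}\ge1-\delta .$$

*Proof.* See Section 5. ∎

The right side contains no variance term or other feature of $\mathfrak D$. The error is additive over the whole range of $\|\mathbf C^f\|$, which extends to order $\sqrt Q$.

**Corollary 1.** *On the event of Theorem 2, the following hold.*

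1. *Every $\mathfrak Q$ satisfies $\|\mathbf C^{G_{\mathfrak Q}}\|\le\mathbb E_{f\sim\mathfrak Q}\,r_S(f)+c\,\varepsilon\big(KL(\mathfrak Q\|\mathfrak P)+\ln(3/\delta)\big)$.*
2. *If $\mathcal F$ is finite and $\mathfrak P$ is uniform, any minimizer $\hat f$ of $r_S$ satisfies*
$$\|\mathbf C^{\hat f}\|\le\min_{f\in\mathcal F}\|\mathbf C^f\|+2c\,\varepsilon\big(\ln(3|\mathcal F|/\delta)\big).$$

*Proof.* Use convexity of the norm for the first claim and point-mass posteriors for the second. ∎

For one classifier and fixed $\delta$, the error is $O(\sqrt{\ln Q/m_-})$. This case includes a fixed Gibbs classifier evaluated on held-out data: draw a fresh $f$ for each example and regard the draw as part of the input.

### 4.3 Lower Bounds

In this subsection every class has $m_-$ examples, and an estimator is any function of the sample. The proofs are in the Appendix.

**Proposition 2.** *Let $N\ge1$ and $m_-\ge\ln(NQ)$. There is a family of $N$ classifiers with the following property. For every estimator there is a $\mathfrak D$ under which, with probability at least $1/4$, one of the norms $\|\mathbf C^f\|$ is missed by at least $\frac14\sqrt{\ln(NQ)/m_-}$.*

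Taking $N=1$, the minimax rate for the confusion norm is $\Theta(\sqrt{\ln Q/m_-})$. Under the uniform prior, point masses have divergence $\ln N$. So the dependence of Theorem 2 on the divergence is also optimal, up to the iterated logarithm.

Theorem 2 estimates the posterior average of the norm, which can exceed the norm of the averaged matrix. The next result shows that no statistic achieves the same rate for the latter.

**Theorem 3.** *For all large $Q$, there is a family of at most $Q$ classifiers, with uniform prior $\mathfrak P$, having the following property. For every estimator $\hat R(S,\mathfrak Q)$ there is a $\mathfrak D$ under which, with probability at least $1/2$,*
$$\sup_{KL(\mathfrak Q\|\mathfrak P)\le\ln2}\big|\hat R(S,\mathfrak Q)-\|\mathbf C^{G_{\mathfrak Q}}\|\big|\ge c\min\Big\{1,\frac{Q^{1/4}}{\sqrt{m_-}}\Big\}.$$

Finally, Morvant et al. chose the operator norm because concentration inequalities were available for it. Among the induced norms $\|\cdot\|_{\alpha\to\alpha}$, there is also a statistical reason for this choice.

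**Theorem 4.** *Consider estimating $\|\mathbf C^f\|_{\alpha\to\alpha}$ within $\epsilon\in(0,1)$, with probability $2/3$, over all confusion matrices for which this norm is at most $1$.*

1. *If $\alpha\in\{1,2,\infty\}$, then $m_-\ge c\ln Q/\epsilon^2$ suffices.*
2. *If $\alpha\in(1,\infty)\setminus\{2\}$ and $\theta\in(0,1/\alpha)$, there is $\epsilon=\epsilon(\alpha,\theta)>0$ for which $m_-\ge Q^{1/\alpha-\theta}$ is necessary for all large $Q$.*

## 5. Proof of Theorem 2

We first prove a concentration inequality for Perron roots under a moment condition. We then check the condition for the pair matrix, and finish with a change of measure.

### 5.1 Concentration Inequality for the Perron Root

Fix $\sigma\ge0$ and $b>0$, and put $\Delta(s)=\sigma\sqrt s+bs$. This function is increasing and subadditive. A real random matrix $\mathbf W$ satisfies the *word condition* if
$$\Big(\mathbb E\,\big|\mathbf x^\top\mathbf W\mathbf R_1\mathbf W\cdots\mathbf R_{k-1}\mathbf W\mathbf y\big|^{2\ell}\Big)^{1/(2\ell)}\le\Delta(k\ell)^k\tag{2}$$
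for all integers $k,\ell\ge1$ and all deterministic complex vectors $\mathbf x,\mathbf y$ and matrices $\mathbf R_j$ of norm at most $1$. The transpose $\mathbf W^\top$ never appears in (2). This is why the condition can hold even when $\|\mathbf W\|$ is very large.

**Theorem 5.** *Let $\mathbf A$ be a bounded nonnegative random matrix of order $Q$ with symmetric mean $\mathbf P$. Suppose $\mathbf W=\mathbf A-\mathbf P$ satisfies (2). Let $\tau>0$, $s\ge1$ and $h=\ln(8+Q\Delta(s)/\tau)$. Then*
$$\mathbb P\big\{\rho(\mathbf A+\tau\boldsymbol\Pi)\ge\|\mathbf P\|+\tau+40\,\Delta(s+\ln Q)\big\}\le e^{-s},\tag{3}$$
$$\mathbb P\big\{\rho(\mathbf A+\tau\boldsymbol\Pi)\le\|\mathbf P\|-c\,\big(\Delta(h)+\Delta(s)\ln h\big)\big\}\le e^{-s}.\tag{4}$$

The idea is to average $e^{t(\mathbf A-\|\mathbf P\|\mathbf{Id})}$ over the bad event. A suitable matrix element of this average is an entire function of $t$. It is close to $1$ near the origin and grows slowly in the right half-plane. A small Perron root would force it to decay along the real axis faster than such a function can.

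**Lemma 1.** *Let $\mathbf W$ be as in Theorem 5. Let $\mathbf H$ be a fixed real symmetric negative semidefinite matrix, $\mathbf x$ a fixed real unit vector, and $\Omega$ an event of probability at least $e^{-s}$. Put*
$$F(t)=\mathbb E\big[\mathbf x^\top e^{t(\mathbf H+\mathbf W)}\mathbf x\mid\Omega\big].$$
*Then $F$ is entire, and for $\operatorname{Re}t\ge0$,*
$$|F(t)|\le3\exp\big(5\Delta(s)|t|+81\sigma^2|t|^2\big)\quad\text{if }|t|\le\frac1{28b},\tag{5}$$
$$|F(t)-\mathbf x^\top e^{t\mathbf H}\mathbf x|\le\frac12\quad\text{if }|t|\le\frac1{100\Delta(s)}.\tag{6}$$

*Proof.* Since $\mathbf W$ is bounded, $F$ is entire and we may take expectations term by term in the Dyson expansion
$$e^{t(\mathbf H+\mathbf W)}=e^{t\mathbf H}+\sum_{k\ge1}t^k\int e^{t\theta_0\mathbf H}\mathbf We^{t\theta_1\mathbf H}\cdots\mathbf We^{t\theta_k\mathbf H}\,d\theta .$$
The integral is over the simplex $\theta_j\ge0$, $\sum_j\theta_j=1$, which has volume $1/k!$. Each factor $e^{t\theta_j\mathbf H}$ has norm at most $1$. So the integrand, tested against $\mathbf x$ on both sides, is a word $w$ of the form in (2).

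Take $\ell=\lceil s/k\rceil$, so that $s\le k\ell\le s+k$. Hölder's inequality and $3\sqrt e<5$ give
$$\mathbb E[\,|w|\mid\Omega]\le e^{s/(2\ell)}\Delta(s+k)^k\le5^k\big(\Delta(s)^k+\sigma^kk^{k/2}+b^kk^k\big).$$
We now sum over $k$. We use $k^k\le e^kk!$ and the Cauchy–Schwarz bound $\sum_{k\ge1}y^k/\sqrt{k!}\le(e^{2y^2}-1)^{1/2}$. For $|t|\le1/(28b)$ this yields
$$|F(t)-\mathbf x^\top e^{t\mathbf H}\mathbf x|\le\big(e^{5\Delta(s)|t|}-1\big)+\big(e^{162\sigma^2|t|^2}-1\big)^{1/2}+28b|t|.$$
This implies (5). Since $\sigma,b\le\Delta(s)$, in the range of (6) the three terms are at most $0.06$, $0.13$ and $0.28$. ∎

**Lemma 2.** *Let $\phi$ be entire, let $a_1,a_2\ge0$, $M\in\mathbb R$ and $x_0\in(0,1/8]$. Suppose that*

- *$\ln|\phi(z)|\le2+a_1|z|+a_2|z|^2$ whenever $|z|\le1$ and $\operatorname{Re}z\ge0$;*
- *$|\phi(x_0)|\ge1/2$;*
- *$|\phi|\le e^{-M}$ on $I=[1/4,1/2]$.*

*Then $M\le c\,\big(1/x_0+a_1\ln(e/x_0)+a_2\big)$.*

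*Proof.* We may assume $M>0$. Let $\mathbb H$ be the open right half of the unit disc. The functions
$$U_1(z)=\operatorname{Re}(z-z\ln z),\qquad U_2(z)=\operatorname{Re}(2z-z^2)$$
are harmonic on $\mathbb H$ and continuous on its closure. There they satisfy
$$U_1(re^{i\theta})\ge r(\cos\theta+\theta\sin\theta)\ge r,\qquad U_2(x+iy)=2x-x^2+y^2\ge x^2+y^2 .$$

Let $\omega$ solve the Dirichlet problem on $\mathbb H\setminus I$, with boundary value $1$ on $I$ and $0$ on $\partial\mathbb H$. It is positive inside. Hopf's boundary lemma at $0$ and compactness give an absolute $c_0>0$ such that $\omega(x)\ge c_0x$ on $(0,1/8]$.

The function $\ln|\phi|-2-a_1U_1-a_2U_2+M\omega$ is subharmonic on $\mathbb H\setminus I$ and nonpositive on the boundary. The maximum principle, applied at $x_0$, gives
$$c_0Mx_0\le2+\ln2+a_1x_0\ln(e/x_0)+2a_2x_0.\qquad∎$$

*Proof of Theorem 5.*

**Upper tail.** Let $\Lambda=\|\mathbf P\|+\tau$. Suppose that $\Omega=\{\rho(\mathbf A+\tau\boldsymbol\Pi)\ge\Lambda+\gamma\}$ has probability at least $e^{-s}$. Apply Lemma 1 with $\mathbf H=\mathbf P+\tau\boldsymbol\Pi-\Lambda\,\mathbf{Id}$ and $\mathbf x=\mathbf 1/\sqrt Q$.

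For $t>0$, the matrix $e^{t(\mathbf H+\mathbf W)}$ is nonnegative, and on $\Omega$ its spectral radius is at least $e^{\gamma t}$. Hence $F(t)\ge e^{\gamma t}/Q$. Put $L=s+\ln Q$ and $t=L/(28\Delta(L))$, which is at most $1/(28b)$. Then (5) gives
$$\gamma\le\frac{\ln(3Q)}t+5\Delta(s)+81\sigma^2t\le39\,\Delta(L).$$
This proves (3).

**Lower tail.** Let $\gamma>0$ and $\Lambda=\|\mathbf P\|-\gamma$. Suppose that $\Omega=\{\rho(\mathbf A+\tau\boldsymbol\Pi)\le\Lambda\}$ has probability at least $e^{-s}$. We must bound $\gamma$.

On $\Omega$, let $\mathbf y$ be the Perron vector of $\mathbf A+\tau\boldsymbol\Pi$ with $\mathbf 1^\top\mathbf y=1$. Put $\mathbf B=\mathbf A-\Lambda\,\mathbf{Id}$. Then $\mathbf B\mathbf y\le-(\tau/Q)\mathbf 1$ entrywise. Since $e^{t\mathbf B}$ is nonnegative for $t\ge0$,
$$\frac d{dt}\,\mathbf 1^\top e^{t\mathbf B}\mathbf y\le-\frac\tau Q\,\mathbf 1^\top e^{t\mathbf B}\mathbf 1,\qquad\text{and so}\qquad\int_0^\infty\mathbf 1^\top e^{t\mathbf B}\mathbf 1\,dt\le\frac Q\tau .$$

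Apply Lemma 1 with $\mathbf H=\mathbf P-\|\mathbf P\|\mathbf{Id}$, taking for $\mathbf x$ a nonnegative unit Perron vector of $\mathbf P$. Then $\mathbf x^\top e^{t\mathbf H}\mathbf x=1$. The entries of $\mathbf x$ lie in $[0,1]$, so $F\ge0$ on $[0,\infty)$ and
$$\int_0^\infty e^{\gamma t}F(t)\,dt\le Q/\tau.\tag{7}$$

Set
$$u=\frac1{500\Delta(s+h)},\qquad T=\frac h{56\Delta(s+h)},\qquad\phi(z)=\frac1u\int_0^uF(Tz+t)\,dt .$$
Since $h\ge2$, we have $x_0:=u/T=0.112/h\le1/8$ and $T+u\le1/(28b)$. We check the three hypotheses of Lemma 2.

- By (5), the growth bound holds with $a_1=5\Delta(s)T$ and $a_2=162\sigma^2T^2$.
- By (6), $\phi(x_0)=\frac1u\int_u^{2u}F(t)\,dt\ge1/2$.
- We have $Q\Delta(s+h)/\tau\le(1+h)Q\Delta(s)/\tau\le e^{2h}$. So (7) gives $0\le\phi\le500\,e^{2h-\gamma T/4}$ on $I$.

Lemma 2 yields $\gamma T\le c\,(h+\Delta(s)T\ln h+\sigma^2T^2)$. Now $h/T=56\Delta(s+h)$ and $\sigma^2T\le\Delta(s+h)$. By subadditivity, $\gamma\le c\,(\Delta(h)+\Delta(s)\ln h)$. Enlarging $c$ proves (4). ∎

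### 5.2 The Word Condition for the Pair Matrix

Consider a finite directed multigraph with a root $o$. Each vertex $a\ne o$ carries an index $i_a\in Y$, while the index of $o$ takes a single value. Each edge $e=(a,a')$ carries a complex matrix $\mathbf T_e$ of the corresponding size. The *value* of the graph is
$$\sum_{(i_a)}\ \prod_{e=(a,a')}\mathbf T_e(i_a,i_{a'}).$$

Part 1 of the next lemma is a form of the bound of Mingo and Speicher (2012), and the proof follows their strategy. Part 2 is the refinement that makes our error additive.

**Lemma 3.** *Suppose the graph is strongly connected.*

1. *Its value has modulus at most $\prod_e\|\mathbf T_e\|$.*
2. *Suppose $V$ non-root vertices are marked, and no edge has both ends marked. Suppose each edge with a marked end has norm at most $\lambda$, and that fixing the marked index leaves a vector of norm at most $1$. If all other edges have norm at most $1$, the value has modulus at most $\lambda^{2V}$.*

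*Proof.* We first order and reorient the edges, transposing matrices where needed, so that:

(∗) the tail of each edge is $o$ or meets an earlier edge, and its head is $o$ or meets a later edge.

The underlying undirected graph has no bridge, so it can be built from $o$ by adding ears. We give the edges distinct labels in $(0,1)$ as they are added. Let $I_o=(0,1)$. For any other vertex $a$ already present, let $I_a$ be the open interval between the smallest and largest labels at $a$; it is nonempty.

For a new ear with ends $a,a'$, choose distinct $t\in I_a$ and $t'\in I_{a'}$, and name the ends so that $t<t'$. Orient the ear from $a$ to $a'$ and give its edges new increasing labels in $(t,t')$. This preserves (∗).

Now process the edges in order. Call a vertex *active* if it is $o$, or if it meets both a processed and an unprocessed edge. Let $\psi$ be the product of the entries of the processed edges, summed over the indices of all vertices whose edges have all been processed. It is a function of the active indices. It starts at $1$ and ends at the value of the graph.

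By (∗), when an edge with matrix $\mathbf T$ is processed, its tail is active before the step and its head is active after it. The Euclidean norm of $\psi$ is multiplied by at most the following factor.

| Change in the active set | Factor |
|---|---|
| none (this includes loops) | $\max_{i,j}\lvert\mathbf T(i,j)\rvert$ |
| only the head enters | $\max_i\lVert\mathbf T(i,\cdot)\rVert$ |
| only the tail leaves | $\max_j\lVert\mathbf T(\cdot,j)\rVert$ |
| the head enters and the tail leaves | $\lVert\mathbf T\rVert$ |

Every factor is at most $\|\mathbf T\|$, which proves part 1.

In part 2, the factor is at most $1$ unless a marked vertex enters or leaves, and in that case it is at most $\lambda$. Each marked vertex enters once and leaves once, and these $2V$ steps are distinct. ∎

**Lemma 4.** *Let $\lambda=\|\mathbf C^f\|$. Then $\mathbf W=\mathbf A_S^f-(\mathbf C^f)^\top\mathbf C^f$ satisfies (2) with $\sigma=8\lambda/\sqrt n$ and $b=22/n$.*

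*Proof.* Let $w$ be the word in (2). Then $|w|^{2\ell}=w^\ell\bar w^\ell$ is the value of a graph made of $2\ell$ directed cycles through $o$. Exactly $K=2k\ell$ of its edges carry $\mathbf W$. The others carry fixed matrices or vectors of norm at most $1$.

Write $\mathbf W(q_j,q_j')$, for $j\le K$, for the entries on the random edges. The expectation of their product is $\sum_\pi\prod_{B\in\pi}\kappa_B$. Here $\pi$ ranges over the partitions of $\{1,\dots,K\}$ without singletons, and $\kappa_B$ is the joint cumulant of the entries in $B$. Cumulants add over the independent pairs, so
$$\kappa_B=\sum_{p=1}^Qn_p^{1-|B|}\sum_{\varpi}(-1)^{|\varpi|-1}(|\varpi|-1)!\prod_{B'\in\varpi}\mathbb E\prod_{j\in B'}\boldsymbol\xi_{p,1}(q_j)\,\boldsymbol\xi_{p,2}(q'_j),$$
where $\varpi$ ranges over the partitions of $B$. The last expectation equals $\mathbf C^f(p,q)\mathbf C^f(p,q')$ if the pairs $(q_j,q'_j)$, $j\in B'$, all have a common value $(q,q')$. Otherwise it is zero.

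Fix $\pi$ and one $\varpi$ for each block. The sum over all indices is then the value of a new graph, built as follows.

- For each $B\in\pi$, add a marked vertex carrying the index $p$.
- For each $B'\in\varpi$, merge the tails of its edges, and merge their heads.
- Replace the edges of $B'$ by one path from the merged tail, through the marked vertex of $B$, to the merged head. Its two edges carry $(\mathbf C^f)^\top$ and $\mathbf C^f$.

The new graph is strongly connected. For each $B$, take out the factor $n^{1-|B|}$ and absorb $(n/n_p)^{|B|-1}\le1$ into one edge at its marked vertex. The rows of $\mathbf C^f$ have norm at most $1$, so Lemma 3 bounds the remaining value by $\lambda^{2|\pi|}$.

A set of size $r$ has at most $2^{r-1}r!$ ordered partitions, and this number bounds $\sum_\varpi(|\varpi|-1)!$. By the exponential formula, for $0<z\le n/4$,
$$\begin{aligned}\mathbb E|w|^{2\ell}&\le\sum_\pi\prod_{B\in\pi}\lambda^2(2/n)^{|B|-1}|B|!\\&\le\frac{K!}{z^K}\exp\Big(\lambda^2\sum_{r\ge2}(2/n)^{r-1}z^r\Big)\le\frac{K!}{z^K}\,e^{4\lambda^2z^2/n}.\end{aligned}$$
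Choosing $1/z=2\lambda/\sqrt{nK}+4/n$ gives
$$\mathbb E|w|^{2\ell}\le\big(2e\lambda\sqrt{K/n}+4eK/n\big)^K\le\Delta(k\ell)^K.\qquad∎$$

**Remark.** The same argument applies to a directed random graph with independent edges and any symmetric matrix $\mathbf P$ of edge probabilities. A block of size $r$ then becomes a single edge, whose matrix is bounded entrywise in modulus by $2^{r-1}r!\,\mathbf P$. Part 1 of Lemma 3 gives (2) with $\sigma=8\sqrt{\|\mathbf P\|}$ and $b=22$. By Theorem 5, with probability at least $0.99$ the adjacency matrix $\mathbf A$ satisfies
$$\big|\rho(\mathbf A+\boldsymbol\Pi)-\|\mathbf P\|\big|\le c\big(\sqrt{\|\mathbf P\|\ln Q}+\ln Q\big),$$
whatever the degrees.

### 5.3 From One Classifier to All Posteriors

Fix $f$ and $s\ge1$. Put $\lambda=\|\mathbf C^f\|$, so that $\|\mathbf P\|=\lambda^2$ and $\Delta(s)=8\lambda\sqrt{s/n}+22s/n$. For any $r>0$, we apply Theorem 5 with $\tau=r/\sqrt n$. By the monotonicity noted after (1), $r_S(f)-r$ has the same sign as $\rho(\mathbf A_S^f+\tau\boldsymbol\Pi)-r^2$.

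**Upper deviation.** Let $\epsilon=\sqrt{(s+\ln Q)/n}$, which is at most $\varepsilon(s)$, and take $r=\lambda+161\epsilon$. Then
$$r^2\ge\lambda^2+r\epsilon+40(8\lambda\epsilon+22\epsilon^2)\ge\lambda^2+\tau+40\Delta(s+\ln Q).$$
By (3), $\mathbb P\{r_S(f)\ge r\}\le e^{-s}$.

**Lower deviation.** Let $c_1\ge161$ be a constant to be fixed. If $\lambda\le2c_1\varepsilon(s)$, then $r_S(f)\ge\lambda-2c_1\varepsilon(s)$ holds trivially.

Otherwise take $r=\lambda-c_1\varepsilon(s)$, so that $r\ge\lambda/2\ge1/\sqrt n$. Then $\Delta(s)/\tau\le38s$ and $h\le\ln(42Qs)$. It follows that $h\le\ln Q+4s$ and $\ln h\le3\ln\ln(8Q+s)$. Hence
$$\Delta(h)+\Delta(s)\ln h\le c\big(\lambda\varepsilon(s)+\varepsilon(s)^2\big)\le2c\lambda\varepsilon(s),$$
where $c$ does not depend on $c_1$. On the other hand, $\lambda^2-r^2\ge c_1\lambda\varepsilon(s)$. For a large enough absolute $c_1$, (4) gives $\mathbb P\{r_S(f)\le r\}\le e^{-s}$.

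Writing $Z_f=\big|r_S(f)-\|\mathbf C^f\|\big|$, we have shown that
$$\mathbb P\{Z_f>2c_1\varepsilon(s)\}\le2e^{-s}\qquad\text{for all }s\ge1.\tag{8}$$

**Change of measure.** Let $s_f$ be the least $s\ge1$ with $Z_f\le2c_1\varepsilon(s)$. By (8),
$$\mathbb E_S\,e^{s_f/2}\le e^{1/2}+2e^{-1/2}<3.$$
By Fubini's theorem and Markov's inequality, $\mathbb E_{f\sim\mathfrak P}\,e^{s_f/2}\le3/\delta$ with probability at least $1-\delta$. On this event the Donsker–Varadhan inequality gives, for every $\mathfrak Q$,
$$\mathbb E_{f\sim\mathfrak Q}\,s_f\le2s_0,\qquad s_0=KL(\mathfrak Q\|\mathfrak P)+\ln(3/\delta).$$

The function $\varepsilon(s)$ increases and $\varepsilon(s)/s$ decreases. Therefore $\varepsilon(s)\le\varepsilon(s_0)(1+s/s_0)$ for all $s\ge1$. We conclude that $\mathbb E_{f\sim\mathfrak Q}Z_f\le6c_1\varepsilon(s_0)$, which is Theorem 2. ∎

## 6. Discussion and Future Work

We do not know whether the iterated logarithm in Theorem 2 is necessary. It comes from the factor $\ln(e/x_0)$ in Lemma 2. It affects only the lower deviation of $r_S$, and it does not change the rate for one classifier at fixed confidence.

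Our constants are large and we have not optimized them. Numerical certificates would require a sharper version of Section 5.

On the algorithmic side, $r_S(f)$ is easy to evaluate, but we make no claim about the cost of minimizing it. Proposition 1 suggests trying a differentiable version in place of the empirical spectral regularizers now in use, since mini-batches contain few examples per class.

## 7. Conclusion

The operator norm of a confusion matrix can be measured from exponentially fewer examples per class than the matrix itself. The Perron risk attains the minimax rate $\sqrt{\ln Q/m_-}$ and satisfies a distribution-free, two-sided PAC-Bayes bound. No such rate is possible for the induced $\ell_\alpha$ norms with $\alpha\notin\{1,2,\infty\}$, nor for the norm of the Gibbs matrix uniformly over posteriors.

## Appendix

### Standard Results

- **Donsker–Varadhan inequality.** For measurable $g\ge0$, we have $\mathbb E_{\mathfrak Q}\,g\le KL(\mathfrak Q\|\mathfrak P)+\ln\mathbb E_{\mathfrak P}\,e^g$.
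- **Fano's inequality.** If $N\ge2$ laws have pairwise divergences at most $d$, any rule for identifying the law fails, under one of them, with probability at least $1-(d+\ln2)/\ln N$.
- **Ear decomposition.** A finite connected multigraph without bridges can be built from any vertex by successively adding ears. An ear is a path or cycle whose ends are already present and whose edges and other vertices are new.

### Proof of Proposition 2

Take $X=Y^N$ and $f_j(\mathbf x)=x_j$. Under the null distribution, given class $p$, the coordinates are independent and uniform on $\{p,p+1\}$, with labels taken modulo $Q$. Every confusion norm then equals $1/2$.

Let $\epsilon=\frac12\sqrt{\ln(NQ)/m_-}$. Under alternative $(j,p)$, coordinate $j$ in class $p$ equals $p+1$ with probability $1/2+\epsilon$, and nothing else changes. Then $\|\mathbf C^{f_j}\|=1/2+\epsilon$.

The $NQ$ likelihood ratios are independent under the null. So the uniform mixture of the alternatives has $\chi^2$ divergence
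$$\frac{(1+4\epsilon^2)^{m_-}-1}{NQ}\le1$$
from the null, and total variation distance at most $1/2$. Consider the test that rejects when some estimate is at least $1/2+\epsilon/2$. It fails with probability at least $1/4$ under the null or under some alternative. When it fails, some norm is missed by at least $\epsilon/2$. ∎

### Proof of Theorem 3

Let $k$ be the largest even integer with $3k+1\le Q$. Choose distinct classes $u_1,\dots,u_k$, $w_1,\dots,w_k$ and $q_0,\dots,q_k$. Take $X=Y\cup\{*\}$. For $1\le j\le k$, let $f_j$ be the identity on $Y$, with $f_j(*)=q_j$.

Call $\boldsymbol\eta\in\{\pm1\}^k$ *balanced* if its entries sum to zero. For such a vector put
$$\mathbf g=\frac{\mathbf 1+\epsilon\boldsymbol\eta}{4\sqrt k},\qquad\epsilon=\frac1{20}\min\Big\{1,\frac{k^{1/4}}{\sqrt{m_-}}\Big\},$$
and define $\mathfrak D_{\boldsymbol\eta}$ as follows.

- Each class $u_i$ always emits $*$.
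- Class $w_i$ emits $q_0$ with probability $g_i$, emits $q_i$ with probability $1/2$, and emits $w_i$ otherwise.
- Every other class emits its own label.

For balanced $\boldsymbol\zeta$, let $\mathfrak Q_{\boldsymbol\zeta}$ be uniform on $\{f_j:\zeta_j=1\}$. Its divergence from $\mathfrak P$ is $\ln2$.

In its Gibbs matrix, the $k$ equal rows indexed by the $u_i$ can be replaced by the single row $\mathbf y=(\mathbf 1+\boldsymbol\zeta)/\sqrt k$ without changing the norm. The squared norm $\Lambda\in[2,3]$ is therefore the top eigenvalue of the Gram matrix
$$\begin{pmatrix}2&\mathbf y^\top/2\\ \mathbf y/2&\mathbf{Id}/4+\mathbf g\mathbf g^\top\end{pmatrix}.$$
We have $\|\mathbf y\|^2=2$ and $\|\mathbf g\|^2=(1+\epsilon^2)/16$. A Schur complement and the Sherman–Morrison formula give
$$\big((4\Lambda-1)(\Lambda-2)-2\big)\Big(\Lambda-\frac14-\frac{1+\epsilon^2}{16}\Big)=\langle\mathbf y,\mathbf g\rangle^2=\frac1{16}\Big(1+\frac{\epsilon\langle\boldsymbol\zeta,\boldsymbol\eta\rangle}k\Big)^2.\tag{9}$$

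There are at least $2^k/(k+1)$ balanced vectors. Each has inner product above $k/2$ with at most $2^ke^{-k/8}$ sign vectors. For large $k$, greedy selection therefore gives at least $e^{k/10}$ balanced vectors with pairwise inner products at most $k/2$.

Take two of them, $\boldsymbol\eta\ne\boldsymbol\eta'$, and set $\boldsymbol\zeta=\boldsymbol\eta$. The right side of (9) differs by at least $\epsilon/16$ between $\mathfrak D_{\boldsymbol\eta}$ and $\mathfrak D_{\boldsymbol\eta'}$. The left side is Lipschitz in $\sqrt\Lambda$ with an absolute constant. So the functions $\boldsymbol\zeta\mapsto\|\mathbf C^{G_{\mathfrak Q_{\boldsymbol\zeta}}}\|$ of the selected distributions are pairwise $c\epsilon$ apart in supremum norm. An estimator with uniform error below $c\epsilon/2$ would identify $\boldsymbol\eta$.

Bounding KL by $\chi^2$, one example of class $w_i$ contributes at most $4\epsilon^2/\sqrt k$ to the divergence between two selected distributions. The whole sample contributes at most $4m_-\sqrt k\,\epsilon^2\le k/100$. By Fano's inequality, identification fails with probability at least $1/2$ under one of them. ∎

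### Proof of Theorem 4

The case $\alpha=2$ follows from Theorem 2. For $\alpha=\infty$ and $\alpha=1$, the norm is the largest row sum and the largest column sum, respectively. Each empirical sum consists of independent terms in $[0,1/m_-]$ and has variance at most $1/m_-$. Bernstein's inequality and a union bound complete part 1.

For part 2 we use the moment-matching method of Lepski, Nemirovski and Spokoiny (1999).

**A family of matrices.** Let $k=\lfloor(Q-1)/3\rfloor$, $0<\beta<1/2$, $\gamma>0$ and $t_1,\dots,t_k\in[0,1]$. Define a $2k\times(k+1)$ matrix by
$$\mathbf M\mathbf x=\big(\gamma k^{-1/\alpha}x_0+\beta x_j,\ \ \gamma k^{-1/\alpha}t_jx_0+\beta x_j\big)_{1\le j\le k}.$$
Put
$$\Psi_\beta(t)=\max_{z\ge0}\big\{(1+\beta z)^\alpha+(t+\beta z)^\alpha-z^\alpha\big\}.$$
This function is at least $1$ and is jointly continuous in $(\beta,t)$. Maximizing $\|\mathbf M\mathbf x\|_\alpha^\alpha-\|\mathbf x\|_\alpha^\alpha$ over nonnegative $\mathbf x$ with $x_0=1$ shows that
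$$\|\mathbf M\|_{\alpha\to\alpha}\le1\iff\frac{\gamma^\alpha}k\sum_j\Psi_\beta(t_j)\le1.\tag{10}$$

**The function $\Psi_\beta$ is not a polynomial of low degree.** Fix an integer $d\ge1/\theta$, and let $\alpha'=\alpha/(\alpha-1)$. As $\beta\to0$ the maximizer $z$ stays bounded. Linearizing in $\beta z$ gives
$$\Psi_\beta(t)=1+t^\alpha+(\alpha-1)\beta^{\alpha'}(1+t^{\alpha-1})^{\alpha'}+o(\beta^{\alpha'}).$$

Suppose every $\Psi_\beta$ were a polynomial of degree at most $d$. Such polynomials are closed under pointwise limits, so both $t^\alpha$ and $(1+t^{\alpha-1})^{\alpha'}$ would be polynomials. The first forces $\alpha$ to be an integer. The roots of $1+t^{\alpha-1}$ are simple, so the second forces $\alpha-1$ to divide $\alpha$. This gives $\alpha=2$, which is excluded. We may therefore fix $\beta$ such that $\Psi_\beta$ is not a polynomial of degree at most $d$.

**Two mixtures with different norms.** By the Hahn–Banach theorem and the Jordan decomposition, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $d$ and with $\mathbb E_{\nu_0}\Psi_\beta<\mathbb E_{\nu_1}\Psi_\beta$. Choose $\gamma\le1$ such that
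$$\gamma^\alpha\,\mathbb E_{\nu_0}\Psi_\beta<1<\gamma^\alpha\,\mathbb E_{\nu_1}\Psi_\beta .$$

Draw the $t_j$ independently from $\nu_0$, or independently from $\nu_1$. Apply (10) to $\mathbf M/(1\pm\eta)$ for a small fixed $\eta>0$. By continuity and the law of large numbers, with probability tending to one, the norm of $\mathbf M$ is at most $1-\eta$ under $\nu_0$ and exceeds $1+\eta$ under $\nu_1$.

Place $\mathbf M/4$ on disjoint sets of rows and columns of a $Q\times Q$ matrix. The result has zero diagonal, row sums at most $1$, and $\ell_\alpha$ operator norm at most $1$. It is thus the confusion matrix of the identity classifier on $X=Y$ under a suitable distribution.

**The mixtures are indistinguishable.** Only one class depends on $t_j$. An example from it has law $\mu+t_j\chi$, where $\mu$ is a probability measure and $\chi$ is a signed measure with $\|\chi\|_1\le k^{-1/\alpha}$. In the law of $m_-$ examples, the coefficient of $t_j^i$ has $\ell_1$ norm at most $(m_-k^{-1/\alpha})^i$.

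The terms with $i\le d$ agree under $\nu_0$ and $\nu_1$. If $m_-\le Q^{1/\alpha-\theta}$, the total variation distance between the two laws of the sample is therefore at most
$$k\sum_{i>d}(m_-k^{-1/\alpha})^i=O\big(Q^{1-\theta(d+1)}\big)\longrightarrow0.$$
An estimator with accuracy $\eta/5$ and success probability $2/3$ would distinguish the two laws, which is impossible for large $Q$. ∎
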